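\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{fact}[definition]{Fact}

\newcommand{\G}{\boldsymbol G}
\newcommand{\SIGMA}{\boldsymbol\sigma}
\newcommand{\dsbm}{d_{\mathrm{sbm}}}
\newcommand{\agree}{\mathfrak a}
\newcommand{\pr}{\mathbb P}
\newcommand{\ex}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Myopic algorithms find communities at the square of the Kesten--Stigum threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A greedy colouring algorithm can run through the stochastic block model without picking up any correlation with the ground truth, even above the Kesten--Stigum threshold $\dsbm$ [Coja-Oghlan, Krieg, Lawnik and Scheftelowitsch (2024)]. We ask whether a cleverer greedy algorithm could do better. We allow any algorithm that visits each vertex once, in an adaptively chosen order, colours the vertices as it goes and retains $o(n\log n)$ bits. For any number of communities, the threshold for such algorithms is exactly $\dsbm^2$. Below this degree all of them have vanishing agreement with the ground truth, regardless of their computing power. Above it, an efficient one succeeds with $O(1)$ bits per vertex. For planted 3-colouring the threshold is thus $16$ rather than $4$.
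\hfill{\em MSc: 05C80, 62B10, 68Q17, 68R10}
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
The {\em stochastic block model} (`SBM') hides a partition in a sparse random graph. Algorithms that recover this partition near the threshold, such as linearised belief propagation, return to every edge many times. The classical colouring algorithms for random graphs do not. They pick a vertex, look at its neighbours, colour it and delete it.

Coja-Oghlan, Krieg, Lawnik and Scheftelowitsch~\cite{CKLS} ran such an algorithm, due to Achlioptas and Moore~\cite{AM}, on the disassortative SBM with three communities. Subject to a numerically supported assumption, they showed that it follows a `flat-white' solution of its differential equations, along which the colour lists stay independent of the planted colours. The outcome is a nearly proper colouring that is unrelated to the ground truth, at a degree where efficient reconstruction is possible. Is this indifference a feature of one heuristic, or of the greedy paradigm as a whole? We show that the paradigm has a sharp threshold of its own.

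We work with any number $q\geq2$ of colours. For a real $x$ define the $q\times q$-matrix
\[
 K_x(i,j)=x\one\{i=j\}+(1-x)/q.
\]
Fix $d>0$ and $\lambda\geq-1/(q-1)$ with $0<|\lambda|<1$. The {\em ground truth} $\SIGMA^*:V_n\to[q]$ is a uniformly random colouring of a set $V_n$ of $n$ vertices. Given $\SIGMA^*$, the graph $\G^*$ contains each possible edge $vw$ independently with probability
\begin{align}\label{eqmodel}
 \frac{dq}nK_\lambda(\SIGMA^*(v),\SIGMA^*(w)).
\end{align}
The model of~\cite{CKLS} is the case $q=3$, $\lambda=(e^{-\beta}-1)/(2+e^{-\beta})$, and $q=3$, $\lambda=-1/2$ is the planted 3-colouring model. The {\em agreement} of $\sigma:V_n\to[q]$ with the ground truth is
\[
 \agree(\sigma)=\frac q{q-1}\Big(\max_{\kappa\in\mathbb S_q}\frac1n\sum_{v\in V_n}\one\{\SIGMA^*(v)=\kappa(\sigma(v))\}-\frac1q\Big).
\]
Abbe and Sandon~\cite{AS18} proved that a polynomial time algorithm attains $\agree(\sigma)=\Omega(1)$ with high probability (`w.h.p.') whenever $d$ exceeds the {\em Kesten--Stigum threshold}
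\[
 \dsbm=\lambda^{-2}.
\]

\subsection{Results}
The following definition restricts only what an algorithm sees and what it remembers.

\begin{definition}\label{def_myopic}
A {\em myopic algorithm with $s$ bits} performs $n$ steps. In each step it selects an unvisited vertex $v$ and {\em visits} it: it receives the list of unvisited neighbours of $v$, assigns a colour to $v$ for good and overwrites its $s$-bit memory. Its decisions may be arbitrary functions of the memory, the set of visited vertices, their colours, an independent random seed and, once received, the current list.
\end{definition}

For example, the list colouring algorithm of Achlioptas and Molloy~\cite{AMol} is myopic with $O(n)$ bits. But a myopic algorithm with $o(n\log n)$ bits can also keep $o(n)$ edges at a time, perform exact Bayesian inference and steer its exploration by the result.

\begin{theorem}\label{thm_main}
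Let $q,d,\lambda$ be as above.
\begin{enumerate}
\item[(i)] If $d<\dsbm^2$, then for any $\delta>0$ the output $\sigma$ of any myopic algorithm with $o(n\log n)$ bits satisfies
\[
 \pr[\agree(\sigma)>\delta]\leq\exp(-\Omega(n)).
\]
This remains true if the algorithm may recolour all vertices after its last step.
\item[(ii)] If $d>\dsbm^2$, then there is a polynomial time myopic algorithm with $O(n)$ bits whose output satisfies $\agree(\sigma)=\Omega(1)$ w.h.p.
\end{enumerate}
\end{theorem}

Hence flat-white behaviour is unavoidable up to $\dsbm^2$, and no further. The memory bound in (i) is best possible, because with $O(n\log n)$ bits a myopic algorithm succeeds for all $d>\dsbm$ (see Section~\ref{sec_main}).

Theorem~\ref{thm_main} leaves the point $d=\dsbm^2$ open. Moreover, Definition~\ref{def_myopic} does not supply the degrees of unvisited vertices. The algorithm studied in~\cite{CKLS} refines that of~\cite{AMol} by favouring vertices of high degree, so its analysis is not a special case of (i).

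Once $d$ is large enough that every nearly proper colouring correlates with the ground truth, an algorithm that cannot learn cannot colour either.

\begin{corollary}\label{cor_main}
In the planted 3-colouring model with $2\log3/\log(3/2)<d<16$, any myopic algorithm with $o(n\log n)$ bits leaves $\Omega(n)$ monochromatic edges w.h.p.
\end{corollary}

The left endpoint is about $5.42$. Alon and Kahale~\cite{AK} asked whether planted 3-colourable graphs can be 3-coloured efficiently for all $d$, and~\cite{CKLS} obtained a partial answer by greedy colouring. Corollary~\ref{cor_main} shows that myopic algorithms with $o(n\log n)$ bits cannot give a complete one.

\subsection{Further related work}
The role of $\dsbm$ was predicted by Decelle, Krzakala, Moore and Zdeborov\'a~\cite{DKMZ}. For two communities no algorithm at all succeeds below it~\cite{MNS}. For three communities the same was proved for large degrees in~\cite{MSS}, and a recent preprint~\cite{OAI} treats all degrees. The term `myopic' is borrowed from the work of Achlioptas and Sorkin~\cite{ASo} on random 3-SAT.

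The closest predecessor of Theorem~\ref{thm_main}(i) is due to Wu et al.~\cite{Wu}, who let the vertices arrive in random order. Extending a result on local algorithms~\cite{KMS}, they show that local updates yield vanishing agreement. Under a Lipschitz condition this persists if a bounded number of global averages is maintained. They leave general memory constraints open. Space lower bounds such as~\cite{KK} also concern streams whose order the algorithm does not control. Theorem~\ref{thm_main}(ii) shows that in our setting no lower bound can hold for all $d$.

Memory-limited algorithms for diverging degrees appear in~\cite{YLP}. On trees, message passing with bounded messages is known to miss the Kesten--Stigum threshold~\cite{JKLM}. A different line of work, e.g.~\cite{Basu,WK}, limits the number of queries or the running time, whereas a myopic algorithm reads the entire graph.

The statistic behind Theorem~\ref{thm_main}(ii) counts the edges between the boundaries of balls. It comes from the sphere comparison algorithm of Abbe and Sandon~\cite{AS15}, whose guarantee requires $d\lambda^4>4$ and $d\lambda^8>1$. Our addition is a cascade of comparisons at decreasing radii that reaches $d\lambda^4>1$ without revisiting a vertex. Its analysis uses the martingale of Kesten and Stigum~\cite{KS}. In the proof of (i), the transfer of exponentially unlikely events is modelled on quiet planting~\cite{ACO}. Lemma~\ref{lem_h} rests on a supermartingale form of the Burkholder--Rosenthal inequality~\cite{Bur} and on the maximum process of Az\'ema and Yor~\cite{AY}.

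\section{Proof strategy}\label{sec_outline}

\noindent
A vertex of known colour lends a bias of order $\lambda^k$ to each of the roughly $d^k$ vertices at distance $k$. The sum of the squares of these biases grows if $d>\dsbm$. The sum of their {\em fourth} powers grows if $d>\dsbm^2$. We will see that the latter sum governs myopic algorithms.

For the lower bound we cut the run into short epochs. Within an epoch the algorithm essentially explores a forest. It cannot remember this forest, and so only the marginals of the planted colours carry over to the next epoch. We then show that one epoch barely increases the sum of the fourth powers of their biases.

In Sections~\ref{sec_cand}--\ref{sec_fourth}, \ref{sec_forget} and~\ref{sec_drift} we assume $d\lambda^4<1$ and fix a myopic algorithm with $o(n\log n)$ bits. By fixing the most successful seed for each $n$, we may assume that it is deterministic.

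\subsection{Candidates and labels}\label{sec_cand}
Absent edges weakly couple all the planted colours. We remove this coupling by exposing a little more than the graph. For $D\geq1+2qd$ and $0<\rho<1$ let
\[
 \lambda_1=\lambda,\quad\lambda_0=-\frac{d\lambda}{D-d},\qquad
 \chi_1=\frac dD,\quad\chi_0=1-\frac dD,\qquad
 \gamma_\ell=\rho^{-8}\lambda_\ell^4.
\]
Then $0<|\lambda_0|\leq|\lambda|$. Since $d\lambda^4<1$, we can fix $D$ so large and $\rho$ so close to one that
\begin{align}\label{eqgamma}
 \gamma_0\leq\gamma_1<1\qquad\mbox{and}\qquad d\gamma_1+D\gamma_0<1.
\end{align}
Draw a random digraph on $V_n$ with arc probability $D/n$, independently of everything else. When $v$ is visited, its unvisited out-neighbours are its {\em candidates}. If the hidden colouring is $\SIGMA$, then each candidate $w$ independently receives the {\em label} $\ell\in\{0,1\}$ with probability
\begin{align}\label{eqlabel}
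 \chi_\ell\, qK_{\lambda_\ell}(\SIGMA(v),\SIGMA(w)).
\end{align}
These two numbers are non-negative and sum to one. The algorithm is shown the candidates with label $1$. For $\SIGMA=\SIGMA^*$ this reproduces~\eqref{eqmodel} exactly.

\subsection{Epochs}
Fix a large integer $J$, let $\eps=1/J$ and divide the run into $J$ {\em epochs} of at most $\lceil\eps n\rceil$ steps. A {\em state} $S$ consists of the memory, the set of visited vertices, their assigned colours, and a strictly positive distribution $p_v$ on $[q]$ for each $v\in V_n$. These {\em beliefs} $p_v$ serve the analysis only. Initially they are uniform.

During an epoch we grow a rooted forest $F$, starting from the empty forest. When $v$ is visited, we add it as a root unless it already belongs to $F$. Each candidate $w\notin F$ becomes a child of $v$; if its label is $\ell$, we set $\lambda_w=\lambda_\ell$ and $\gamma_w=\gamma_\ell$. A candidate $w$ that already belongs to $F$ is a {\em collision}. In that case we add no edge, but we {\em reveal} $\SIGMA(v)$ and $\SIGMA(w)$.

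At the end of the epoch we reveal the colours of at most $\eps|F|$ further vertices whose deletion leaves components of at most $J$ vertices. To find them, repeatedly take a lowest vertex whose subtree has more than $J$ vertices and discard that subtree. The {\em transcript} of the epoch comprises $S$, the candidates, the labels and the revealed colours.

\begin{fact}\label{fact_forest}
Suppose that given $S$ the hidden colouring $\SIGMA$ has distribution $\bigotimes_vp_v$. Then at any time during the epoch its distribution given the transcript so far is
\begin{align}\label{eqmu}
 \mu(\sigma)\propto\one\{\sigma\mbox{ matches the revealed colours}\}\prod_{v\in V_n}p_v(\sigma(v))\prod_{(v,w)\in E(F)}K_{\lambda_w}(\sigma(v),\sigma(w)).
\end{align}
\end{fact}
\begin{proof}
The choices of the algorithm are functions of the transcript, and the digraph is independent of $\SIGMA$. The label of a collision depends on revealed colours only. Thus the claim follows from~\eqref{eqlabel} and Bayes' formula.
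\end{proof}

Whatever the actual distribution of $\SIGMA$, let $m_v$ denote the marginals of~\eqref{eqmu}. Let $\eta=1/\log n$. At the end of the epoch we obtain the new belief $p_v'$ from $(1-\eta)m_v+\eta\one/q$ by rounding the logarithms of the entries down to multiples of $\eta$ and normalising. This defines the next state $S'$. Each $p_v'$ takes $\log^{O(1)}n$ values, so $S'$ takes $\exp(o(n\log n))$ values.

\subsection{Forgetting}
For sequences of probability measures write $P\lhd Q$ if every sequence of events with $Q$-probability $\exp(-\Omega(n))$ has $P$-probability $\exp(-\Omega(n))$. This relation is transitive. By Markov's inequality it is preserved if the same Markov kernel is applied to both sides. The memory bound enters the proof only through the following statement.

\begin{proposition}\label{prop_forget}
Let $S$ be a random state and suppose that $\SIGMA$ has distribution $\bigotimes_vp_v$ given $S$. Run one epoch and then draw $\SIGMA'$ from $\bigotimes_vp'_v$. Then
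\[
 \mathrm{law}(S',\SIGMA)\lhd\mathrm{law}(S',\SIGMA').
\]
\end{proposition}

We prove Proposition~\ref{prop_forget} in Section~\ref{sec_forget}. In the {\em real process} the hidden colouring is $\SIGMA^*$ throughout. In the {\em forgetful process} it starts out uniform and is redrawn from the current beliefs after every epoch. Let $P_j$ and $Q_j$ be the joint distributions of state and hidden colouring after $j$ epochs in these two processes.

\begin{corollary}\label{cor_forget}
We have $P_J\lhd Q_J$.
\end{corollary}
\begin{proof}
Clearly $P_0=Q_0$. Running an epoch with the hidden colouring held fixed is a Markov kernel $\mathcal K$. If $P_j\lhd Q_j$, then Proposition~\ref{prop_forget} yields $P_{j+1}=P_j\mathcal K\lhd Q_j\mathcal K\lhd Q_{j+1}$.
\end{proof}

\subsection{The fourth power}\label{sec_fourth}
For a non-zero $f\in[0,\infty)^q$ let $\bar f=f/\|f\|_1-\one/q$, and write $\|\cdot\|$ for the Euclidean norm. For a constant $a>1$ give a vertex the weight $\omega_v=1$ if it has been visited, and $\omega_v=a$ otherwise. The {\em potential} of a state is
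\[
 \Psi(S)=\sum_{v\in V_n}\omega_v\|\bar p_v\|^4.
\]

\begin{proposition}\label{prop_drift}
There are $a,C>1$ and $0<\psi_*<1/e$, depending only on $q,d,\lambda$, such that the following holds for any fixed $\psi\in[\eps,\psi_*]$. If $\Psi(S)\leq\psi n$ and $\SIGMA$ has distribution $\bigotimes_vp_v$, then
\[
 \Psi(S')\leq\big(1+C\eps\log(1/\psi)\big)\psi n
\]
with probability $1-\exp(-\Omega(n))$, uniformly in $S$.
\end{proposition}

Section~\ref{sec_drift} contains the proof. The proposition is a discrete form of the differential inequality $\psi'\leq C\psi\log(1/\psi)$, whose only solution starting at zero is zero. This takes the place of the uniqueness of the flat-white solution in~\cite{CKLS}.

\subsection{The cascade algorithm}\label{sec_alg}
Now suppose that $d\lambda^4>1$. The algorithm maintains a pool $U$ of untouched vertices, initially $V_n$. A {\em probe of depth $k$} from a root $u$ starts with $X_0=\{u\}$ and removes $u$ from $U$. For $j=0,\ldots,k$ it visits the vertices of $X_j$, lets $X_{j+1}$ be the set of their neighbours in $U$, and removes $X_{j+1}$ from $U$. The last layer $X_{k+1}$ remains unvisited.

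For large constants $L$ and $k_1$ let
\[
 N_k=\lceil Ln(d\lambda^2)^{-2k}\rceil,\qquad k_0=\max\{k:N_k\geq\log\log n\}.
\]
The algorithm {\tt Cascade} proceeds in stages $k=k_0,k_0-1,\ldots,k_1$.
\begin{enumerate}
\item Remove vertices from $U$ and visit them until one has at least $N_{k_0}$ neighbours in $U$. Remove $N_{k_0}$ random such neighbours from $U$ and run a probe of depth $k_0$ from each. Let $B_{k_0}$ be the union of the last layers.
\item For $k=k_0-1,\ldots,k_1$ run $N_k$ probes of depth $k$, each from a uniformly random vertex of $U$. {\em Accept} a probe if the number $e(X_k,B_{k+1})$ of edges between $X_k$ and $B_{k+1}$ exceeds $d|X_k||B_{k+1}|/n$. Let $B_k$ be the union of the last layers of the accepted probes.
\item Visit all remaining vertices, and give colour $1$ to those in $B_{k_1}$.
\end{enumerate}
Every other vertex receives an independent uniform colour when it is visited. Should $U$ run empty, the algorithm jumps to Step~3 with $B_{k_1}=\emptyset$. It only needs to store counters and a bounded number of vertex sets. Hence it is myopic with $O(n)$ bits, and it runs in polynomial time.

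The choice of $N_k$ makes the test in Step~2 informative. Stage $k$ then uses up about $N_kd^k\approx Ln(d\lambda^4)^{-k}$ vertices, which is affordable precisely because $d\lambda^4>1$. Define the {\em bias} $b(X)\in\mathbb R^q$ of a vertex set $X$ by
\[
 b(X)_i=|X\cap\SIGMA^{*\,-1}(i)|-|X|/q.
\]

\begin{proposition}\label{prop_alg}
If $d\lambda^4>1$, then for suitable $L,k_1$ we have $\|b(B_{k_1})\|=\Omega(n)$ w.h.p.
\end{proposition}

We prove Proposition~\ref{prop_alg} in Section~\ref{sec_cascade} and assemble the main results in Section~\ref{sec_main}.

\section{Proof of Proposition~\ref{prop_forget}}\label{sec_forget}

\noindent
We dismantle the forest one matching at a time. Let $\mu$ be the measure~\eqref{eqmu} at the end of the epoch. Obtain $\mu_0$ from $\mu$ by replacing each colour independently, with probability $\eta$, by a uniform one.

Let $F_0$ be the forest on $V_n$ formed by the edges of $F$ without a revealed endpoint. Its components have at most $J$ vertices and are independent under $\mu_0$. Obtain $F_{r+1}$ from $F_r$ by deleting, in each non-trivial component, the edge that leads to the first childless vertex. Then $F_J$ has no edges. Let $\mu_r$ be the product of the marginals of $\mu_0$ on the components of $F_r$.

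Let $R_r$ be the joint distribution of $S'$ and a sample from $\mu_r$. Pointwise we have $\mu\leq e^{o(n)}\mu_0$ and $\mu_J\leq e^{o(n)}\bigotimes_vp_v'$. By Fact~\ref{fact_forest} it therefore suffices to prove that $R_r\lhd R_{r+1}$ for each $r<J$.

Fix $r$. Let $Y$ consist of $S'$, the rooted forest $F_{r+1}$ and the marginals of $\mu_0$ on its components, with the logarithms of all probabilities rounded down to multiples of $\eta$. These probabilities are at least $(\eta/q)^J$. Hence, for any given $F_{r+1}$ the variable $Y$ takes at most $\mathcal N=\exp(o(n\log n))$ values.

Draw two transcripts independently given $Y$, and mark the objects of the second with a tilde. The measures $\mu_{r+1}$ and $\tilde\mu_{r+1}$ agree up to a factor $e^{\eta n}$. Let $M=E(F_r)\setminus E(F_{r+1})$. After contracting the components of $F_{r+1}$, both $M$ and $\tilde M$ are matchings. Let $Z$ be the number of cycles in their union, where a double edge counts as a cycle.

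\begin{lemma}\label{lem_trace}
We have $\sum_\sigma\mu_r(\sigma)\tilde\mu_r(\sigma)/\sqrt{\mu_{r+1}(\sigma)\tilde\mu_{r+1}(\sigma)}\leq q^Z$.
\end{lemma}
\begin{proof}
Use the symbol $\mu_0$ for marginals as well. The function $\mu_r/\sqrt{\mu_{r+1}}$ is a product of two kinds of factors. An unmatched component with colouring $x$ contributes the unit vector $\sqrt{\mu_0(x)}$. A matched pair with colourings $x,y$ contributes the matrix $\mu_0(x,y)/\sqrt{\mu_0(x)\mu_0(y)}$. This matrix has operator norm at most one by Cauchy--Schwarz. Its rank is at most $q$, because one of the two components is a single vertex.

The same applies to the second transcript. Thus the sum factorises over the paths and cycles of the union. A path contributes at most $1$. A cycle contributes the trace of a contraction of rank at most $q$, which is at most $q$.
\end{proof}

Call a value $y$ of $Y$ whose forest has $k$ edges {\em typical} if $\pr[Y=y]\geq n^{-k}/(6^n\mathcal N)$. A rooted forest is specified by giving each vertex at most one parent, so the sum of $n^{-k}$ over all rooted forests is at most $2^n$. Consequently, $Y$ is typical with probability at least $1-3^{-n}$.

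\begin{lemma}\label{lem_cycles}
Uniformly for typical $y$ we have $\ex[q^Z\mid Y=y]=e^{o(n)}$.
\end{lemma}
\begin{proof}
All edges of $F_r$ are arcs of the random digraph. Hence any possible value $M'$ of $\tilde M$ satisfies
\[
 \pr[\tilde M=M'\mid Y=y]\leq\frac{(D/n)^{k+|M'|}}{\pr[Y=y]}\leq(6D)^n\mathcal Nn^{-|M'|}.
\]
Fix $M$, and suppose that $M'$ forms at least $z$ cycles with $M$. Mark one edge of $M'$ on each of $z$ cycles. To specify $M'$, first record for each vertex whether it is the child in a marked edge, in an unmarked edge or in neither. Next choose the parents in the unmarked edges, in at most $n$ ways each. Each marked edge closes a path that is now known, which leaves at most $J$ choices for its parent. Therefore,
\[
 \pr[Z\geq z\mid Y=y]\leq(18D)^n\mathcal N(J/n)^z.
\]
For $z=\lceil\zeta n\rceil$ with any fixed $\zeta>0$ this is $\exp(-\Omega(n\log n))$. Since $Z\leq n$, the assertion follows.
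\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_forget}]
Let $\mu_r^y=\ex[\mu_r\mid Y=y]$ and $\mu_{r+1}^y=\ex[\mu_{r+1}\mid Y=y]$. For typical $y$, Lemmas~\ref{lem_trace} and~\ref{lem_cycles} give
\[
 \sum_\sigma\frac{\mu_r^y(\sigma)^2}{\mu_{r+1}^y(\sigma)}\leq e^{\eta n}\ex[q^Z\mid Y=y]=e^{o(n)}.
\]
As $Y$ determines $S'$, the Cauchy--Schwarz inequality shows that $R_r(\mathcal E)\leq3^{-n}+e^{o(n)}\sqrt{R_{r+1}(\mathcal E)}$ for every event $\mathcal E$. Thus $R_r\lhd R_{r+1}$.
\end{proof}

\section{Proof of Proposition~\ref{prop_drift}}\label{sec_drift}

\noindent
In this section $C$ denotes constants that depend on $q,d,\lambda$ but not on $\eps,\psi$. `The past' and all martingales refer to the transcript. We write `w.o.p.' for `with probability $1-\exp(-\Omega(n))$, uniformly in $S$'. Since $\Psi(S)\leq\psi n$, Jensen's inequality yields
\begin{align}\label{eqmoments}
 \frac1n\sum_{v\in V_n}\|\bar p_v\|^i\leq\psi^{i/4}\qquad(i=1,\ldots,4).
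\end{align}
Let $D_t$ be the number of candidates in step $t$. Given the past it is dominated by $\mathrm{Bin}(n,D/n)$.

\begin{fact}\label{fact_conc}
A supermartingale that starts at zero and changes by at most $C(1+D_t)$ in step $t$ is at most $\eps\psi n$ at the end of the epoch w.o.p.
\end{fact}
\begin{proof}
For small $x>0$ each increment $\Delta$ satisfies $\ex[e^{x\Delta}\mid\mbox{past}]\leq1+Cx^2$. Apply Markov's inequality with $x$ a small multiple of $\psi$.
\end{proof}

A step adds at most $1+D_t$ vertices to $F$ and produces at most $D|F|/n$ collisions in expectation. Apply Fact~\ref{fact_conc} to the compensated sums and recall that $\eps\leq\psi$. We find that w.o.p.
\begin{align}\label{eqsize}
 |F|\leq C\eps n\quad\mbox{and at most $C\eps\psi n$ colours are revealed.}
\end{align}

\subsection{The shape of the forest}
Write $z\preceq y$ if $z=y$ or $z$ is an ancestor of $y$. For $z\preceq y$ let
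\[
 \gamma(z,y)=\prod_{z\prec x\preceq y}\gamma_x,\qquad
 \pi(z,y)=\prod_{z\prec x\preceq y}\frac{|\lambda_x|}\rho=\rho^{\dist(z,y)}\gamma(z,y)^{1/4}.
\]
By~\eqref{eqgamma}, for any $y$ both quantities have a bounded sum over $z\preceq y$. Further, let
\[
 \Gamma_z=\sum_{y\succeq z}\omega_y\gamma(z,y)\geq1,\qquad W_z=\sum_{y\succeq z}\pi(z,y)^2.
\]
Sums over $r$ will range over the roots of $F$.

\begin{lemma}\label{lem_shape}
For suitable $a,\psi_*$ there is a number $1\leq A\leq C\log(1/\psi)$ such that w.o.p.\ at the end of the epoch
\begin{align}
 \sum_r\Gamma_r\|\bar p_r\|^4&\leq(a-1)\sum_r\|\bar p_r\|^4+\eps\psi n,\label{eqroots}\\
 \sum_{z\in F}(\Gamma_z-A)_+&\leq C\eps\psi n,\label{eqtail}\\
 \sum_{z\in F}\min\{1,\psi W_z^2\}&\leq C\eps\psi n.\label{eqW}
\end{align}
\end{lemma}
\begin{proof}
Every vertex $z$ enters $F$ with $\Gamma_z=a$. Visiting $v$ changes $\Gamma_z$ by $\gamma(z,v)\Delta$ for each $z\preceq v$, where
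\[
 \Delta=1-a+a\sum_{c\text{ child of }v}\gamma_c.
\]
By Fact~\ref{fact_forest}, a vertex $w\notin F$ becomes a child with label $1$ with probability at most $d(1+q\|\bar p_w\|)/n$. Hence~\eqref{eqgamma} and~\eqref{eqmoments} show that for small $\psi_*$ and large $a$,
\[
 \ex\Big[\sum_c\gamma_c\Bigm|\mbox{past}\Big]\leq(1+q\psi^{1/4})d\gamma_1+D\gamma_0\leq1-2/a.
\]
Thus $\ex[\Delta\mid\mbox{past}]\leq-1$. A root is visited in the step in which it enters $F$. Therefore $\sum_r(\Gamma_r-a+1)\|\bar p_r\|^4$ is a supermartingale, and Fact~\ref{fact_conc} gives~\eqref{eqroots}.

Since $|\Delta|\leq a(1+D_t)$, there is a constant $\theta>0$ such that $\ex[e^{x\Delta}\mid\mbox{past}]\leq1$ for $0\leq x\leq\theta$. Let $A=\lceil\theta^{-1}\log(1/\psi)\rceil$. For an integer $0\leq j\leq A$ define $\varphi(x)=\int_{-\infty}^x\min\{1,e^{\theta(y-j)}\}\,\mathrm dy$. This function is $1$-Lipschitz, and for all real $x,h$,
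\[
 (x-j)_+\leq\varphi(x)\leq e^{\theta(x-j)}/\theta,\qquad
 \varphi(x+h)-\varphi(x)\leq\varphi'(x)(e^{\theta h}-1)/\theta.
\]
Hence $\sum_{z\in F}(\varphi(\Gamma_z)-\varphi(a))$ is a supermartingale. Fact~\ref{fact_conc} and~\eqref{eqsize} show that w.o.p.
\begin{align}\label{eqtails}
 \sum_{z\in F}(\Gamma_z-j)_+\leq Ce^{-\theta j}\eps n\qquad(0\leq j\leq A).
\end{align}
The case $j=A$ is~\eqref{eqtail}.

Finally, Cauchy--Schwarz gives $W_z^2\leq\Gamma_z\sum_{y\succeq z}\rho^{4\dist(z,y)}$. If $\rho^{2\dist(z,y)}\Gamma_z>1$, then $\dist(z,y)\leq C\log\Gamma_z$ and thus $\gamma(z,y)\geq\Gamma_z^{-C}$. There are at most $\Gamma_z^{C+1}$ such $y$. Consequently,
\[
 W_z^2\leq\Gamma_z^{C+2}+\sum_{y\succeq z}\rho^{2\dist(z,y)}.
\]
Summed over $z$, the last term is at most $C|F|$. By~\eqref{eqtails} there are at most $C\eps\psi n$ vertices with $\Gamma_z>A+1$, and the sum of $\Gamma_z^{C+2}$ over the other vertices is at most a constant times $\eps n$. This proves~\eqref{eqW}.
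\end{proof}

\subsection{Towards the roots}
Products and quotients of vectors are taken entrywise. For $z\in F$ let $p_z^\circ=\one$ if $z$ is a root and $p_z^\circ=p_z$ otherwise. Let $I_z$ be the indicator vector of the colour of $z$ if it has been revealed, and $I_z=\one$ otherwise. At any time define the {\em messages}
\[
 \nu_z=I_z\,p_z^\circ\prod_{c\text{ child of }z}K_{\lambda_c}\nu_c.
\]
Under~\eqref{eqmu} a root has marginal $m_r\propto p_r\nu_r$. Moreover, if the parent of $y$ has colour $i$, then $y$ has colour $j$ with probability
\[
 Q_y(i,j)=\frac{K_{\lambda_y}(i,j)\nu_y(j)}{(K_{\lambda_y}\nu_y)(i)}.
\]
For non-negative vectors with $fg\neq0$ we have
\begin{align}\label{eqlip}
 \overline{K_{\lambda_\ell}f}=\lambda_\ell\bar f,\qquad\|\overline{fg}-\bar f\|\leq C\|\bar g\|.
\end{align}
Indeed, the inequality is trivial unless $\|\bar g\|\leq1/(2q)$, and then it follows from $g\propto\one+q\bar g$. In particular, each well-defined row of $Q_y$ is within $C\|\bar\nu_y\|$ of the corresponding row of $K_{\lambda_y}$.

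\begin{lemma}\label{lem_in}
W.o.p.\ at the end of the epoch we have $\sum_{z\in F}\|\bar\nu_z\|^4\leq C\eps\psi n$.
\end{lemma}

There are two obstacles. The algorithm may prefer subtrees whose messages happen to reinforce each other, and strong messages need not contract at rate $|\lambda|$. We therefore track the weak parts of the messages by martingales, and count the strong parts separately.

Fix a small constant $0<\delta_0\leq1/(32q)$. Let $\xi_t=\sum_c\|\bar p_c\|$, where $c$ ranges over the children created in step $t$. Expanding the fourth power and using~\eqref{eqmoments}, we obtain
\begin{align}\label{eqxi}
 \ex[\xi_t^4\mid\mbox{past}]\leq C\psi.
\end{align}
Call step $t$ {\em quiet} if it has no collision and $\xi_t\leq\delta_0$. This does not depend on the labels drawn in that step.

Each $z\in F$ carries a vector $\Lambda_z$, initially $\one$, and a clock $T_z$, initially $0$. Let $H_z$ be the running maximum of $\|\Lambda_z-\one\|_\infty$. Call $z$ {\em exceptional} if its colour has been revealed, if it was visited in a step that was not quiet, or if $T_z>1$. Set
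\[
 h_z=\one\{z\mbox{ is exceptional}\}+\|\overline{p_z^\circ}\|+H_z.
\]
Call $z$ {\em hot} if $h_z>\delta_0$, and {\em tainted} if some $y\succeq z$ is hot. Both properties persist once acquired.

Suppose that step $t$ visits $v$. A vertex $z\preceq v$ is {\em live} if at the start of the step it is not hot and no $y$ with $z\prec y\preceq v$ is tainted. We advance the clock of each live $z$ by $C_0\sqrt\psi\,\pi(z,v)^2$, for a constant $C_0$ specified below. If the step is quiet, we also multiply $\Lambda_z$ by
\begin{align}\label{equpdate}
 \frac{Q_{z,v}\,g}{\langle m_v,g\rangle},\qquad\mbox{where}\quad g=\prod_{c\text{ child of }v}qK_{\lambda_c}p_c.
\end{align}
Here $Q_{z,v}$ is the matrix product of the $Q_y$ with $z\prec y\preceq v$, from top to bottom. These matrices and $m_v$ are evaluated before the step.

\begin{lemma}\label{lem_inv}
Let $\Lambda_c^\dagger$ denote $\Lambda_c$ stopped when $c$ becomes tainted. At all times,
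\begin{align}
 \Lambda_z&\propto\prod_{c\text{ child of }z}K_{\lambda_c}(p_c\Lambda_c^\dagger)&&\mbox{if $z$ is not hot},\label{eqinv1}\\
 \nu_z&\propto p_z^\circ\Lambda_z&&\mbox{if $z$ is not tainted}.\label{eqinv2}
\end{align}
\end{lemma}
\begin{proof}
At any fixed time~\eqref{eqinv2} follows from~\eqref{eqinv1} by induction from the leaves. In particular, untainted vertices have positive messages, so that the next update~\eqref{equpdate} is well defined.

We prove~\eqref{eqinv1} by induction on time. For a vertex $z$ that is not hot after a step, either side can change only if the step is quiet and $z$ is live. If $z=v$, both sides change from $\one$ to a multiple of $g$. Otherwise the child $c\preceq v$ of $z$ is untainted and live. If $\Lambda_c$ is multiplied by $f$, then $\Lambda_z$ is multiplied by $Q_cf=K_{\lambda_c}(\nu_cf)/K_{\lambda_c}\nu_c$. Since $\nu_c\propto p_c\Lambda_c$, this preserves~\eqref{eqinv1}.
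\end{proof}

\begin{lemma}\label{lem_h}
For suitable $\delta_0,C_0$, w.o.p.\ at the end of the epoch we have $\sum_{z\in F}h_z^4\leq C\eps\psi n$.
\end{lemma}
\begin{proof}
Condition on the past and on the candidates of a quiet step. The labels $(\ell_c)_c$ have probability $\langle m_v,g\rangle\prod_c\chi_{\ell_c}$. Further, by~\eqref{eqlabel} the sum of $g\prod_c\chi_{\ell_c}$ over all labels equals $\one$. Hence~\eqref{equpdate} has mean $Q_{z,v}\one=\one$, and $\Lambda_z$ is a martingale.

Let $\osc f=\max f-\min f$, so that $\osc(K_xf)=|x|\osc f$. By~\eqref{eqlip} and~\eqref{eqinv2}, we can choose $\delta_0$ so small that $\osc(Q_yf)\leq\rho^{-1}|\lambda_y|\osc f$ for every untainted non-root $y$. In a quiet step $\|g-\one\|_\infty\leq2q\xi_t$. Moreover, $\langle m_v,g\rangle=\langle m_z,Q_{z,v}g\rangle$ is an average of the entries of $Q_{z,v}g$. Thus the entries of~\eqref{equpdate} differ from one by at most $8q\pi(z,v)\xi_t$. It follows that the entries of $\Lambda_z$ stay in $[1/2,2]$ and change by at most $16q\pi(z,v)\xi_t$.

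Fix $z$ and a colour $i$. Let $X=\Lambda_z(i)-1$ and $T=T_z$, and let $H$ be the running maximum of $|X|$. By~\eqref{eqxi} we can choose $C_0$ so that the increments satisfy $\ex[(\Delta X)^4\mid\mbox{past}]\leq(\Delta T)^2$. Note that $\Delta T$ is determined by the past. Since $4|X||\Delta X|^3\leq2X^2(\Delta X)^2+2(\Delta X)^4$, we get
\[
 \ex[(X+\Delta X)^4\mid\mbox{past}]\leq X^4+8X^2\Delta T+3(\Delta T)^2.
\]
Hence $X^4-8X^2T-3T^2$ is a supermartingale. So is $3H^4-4H^3|X|$, because its increment is at most $-4H^3\Delta|X|$. Therefore,
\[
 \Phi_{z,i}=3H^4-4H^3|X|+8(X^4-8X^2T-3T^2)
\]
is a supermartingale. The inequalities $4H^3|X|\leq2H^4+4X^4$ and $(X^2-8T)^2\geq0$ show that $\Phi_{z,i}\geq H^4-280T^2$.

As $X$, $H$ and $T$ are bounded, a step changes $\sum_{z,i}\Phi_{z,i}$ by at most $C\sum_{z\preceq v}\pi(z,v)\leq C$. Furthermore, $T_z\leq\min\{1+C_0,C_0\sqrt\psi W_z\}$. Thus Fact~\ref{fact_conc} and~\eqref{eqW} imply that w.o.p.
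\[
 \sum_{z\in F}\big(H_z^4+\one\{T_z>1\}\big)\leq\eps\psi n+C\sum_{z\in F}T_z^2\leq C\eps\psi n.
\]
The revealed vertices are counted by~\eqref{eqsize}. The remaining contribution of step $t$ is $\one\{\xi_t>\delta_0\}+\sum_c\|\bar p_c\|^4$. This is at most $1+D_t$, and by~\eqref{eqxi} its conditional mean is at most $C\psi$. A last application of Fact~\ref{fact_conc} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_in}]
Let $\mathcal H$ be the set of vertices that are hot or have at least two tainted children. The tainted vertices form a forest whose leaves are hot, so $|\mathcal H|\leq2\delta_0^{-4}\sum_zh_z^4$.

If $z$ is untainted, then $\|\bar\nu_z\|\leq Ch_z$ by~\eqref{eqinv2}. Any other $z\notin\mathcal H$ has exactly one tainted child $c=c(z)$, and Lemma~\ref{lem_inv} gives
\[
 \nu_z\propto(K_{\lambda_c}\nu_c)\cdot\frac{p_z^\circ\Lambda_z}{K_{\lambda_c}(p_c\Lambda_c^\dagger)}.
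\]
Here $\|\bar p_c\|\leq\delta_0$, because $z$ was visited in a quiet step. So up to scaling the entries of the fraction differ from one by at most $C(h_z+h_c)$. Hence~\eqref{eqlip} yields
\[
 \|\bar\nu_z\|\leq|\lambda|\,\|\bar\nu_{c(z)}\|+C(h_z+h_{c(z)}).
\]
The map $z\mapsto c(z)$ is injective, and $\|\bar\nu_z\|\leq1$ on $\mathcal H$. By Minkowski's inequality,
\[
 (1-|\lambda|)\Big(\sum_z\|\bar\nu_z\|^4\Big)^{1/4}\leq|\mathcal H|^{1/4}+C\Big(\sum_zh_z^4\Big)^{1/4}.
\]
The assertion now follows from Lemma~\ref{lem_h}.
\end{proof}

\subsection{Back to the leaves}

\begin{proof}[Proof of Proposition~\ref{prop_drift}]
By~\eqref{eqlip} a root satisfies $\|\bar m_r\|\leq\|\bar p_r\|+C\|\bar\nu_r\|$. If $y$ has parent $x$, then $m_y=m_xQ_y$ and thus $\|\bar m_y\|\leq|\lambda_y|\|\bar m_x\|+C\|\bar\nu_y\|$. Iterating from the root $r$ of $y$, we obtain
\[
 \|\bar m_y\|\leq\pi(r,y)\|\bar p_r\|+C\sum_{z\preceq y}\pi(z,y)\|\bar\nu_z\|.
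\]
Since $\pi=\rho^{\dist}\gamma^{1/4}$, H\"older's inequality gives
\[
 \|\bar m_y\|^4\leq\frac a{a-1}\gamma(r,y)\|\bar p_r\|^4+C\sum_{z\preceq y}\gamma(z,y)\|\bar\nu_z\|^4.
\]
Multiply by $\omega_y$ and sum over $y$. By Lemmas~\ref{lem_shape} and~\ref{lem_in}, w.o.p.
\begin{align*}
 \sum_{y\in F}\omega_y\|\bar m_y\|^4
 &\leq\frac a{a-1}\sum_r\Gamma_r\|\bar p_r\|^4+CA\sum_{z\in F}\|\bar\nu_z\|^4+C\sum_{z\in F}(\Gamma_z-A)_+\\
 &\leq a\sum_r\|\bar p_r\|^4+C\eps\psi\log(1/\psi)n.
\end{align*}
The roots were unvisited when the epoch began, so the first term is their contribution to $\Psi(S)$. Vertices outside $F$ keep their weights and satisfy $m_v=p_v$. Finally, passing from $m_v$ to $p_v'$ changes the potential by $o(n)$.
\end{proof}

\section{Proof of Proposition~\ref{prop_alg}}\label{sec_cascade}

\noindent
We condition on $\SIGMA^*$ and may assume that $\|b(V_n)\|\leq\sqrt n\log n$. Implicit constants in $O(\,\cdot\,)$ depend on $q,d,\lambda$ only. With $b(v)=b(\{v\})$, the edge probability~\eqref{eqmodel} equals
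\begin{align}\label{eqinner}
 \frac dn\big(1+q\lambda\langle b(v),b(w)\rangle\big).
\end{align}
Let $f_k=C_2N_kd^k/n$ for a constant $C_2$ to be chosen. For $k\leq k_0$ this is within a factor two of $C_2L(d\lambda^4)^{-k}$. We choose $C_2$ first, then $L$, and then $k_1$. Thus we can make $kf_k$ as small as we please for all $k_1\leq k\leq k_0$. Call the pool {\em good} in stage $k$ if
\begin{align}\label{eqgood}
 n-|U|\leq f_kn\qquad\mbox{and}\qquad\|b(U)\|\leq f_k|\lambda|^kn.
\end{align}

To avoid conditioning on~\eqref{eqgood}, we analyse a modified process. It checks~\eqref{eqgood} before generating each root or layer, and after the first failure it continues with fictitious vertices. From then on new roots have uniform colours, and a vertex of colour $i$ has $\mathrm{Po}(dK_\lambda(i,j))$ children of colour $j$, independently. The edges between $X_k$ and $B_{k+1}$ are still drawn according to~\eqref{eqinner}. We will see that w.h.p.\ no failure occurs.

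\begin{lemma}\label{lem_probe}
Consider a probe in stage $k$, given the past and its root $u$. Let $Z_j=|X_j|/d^j$ and $M_j=b(X_j)/(d\lambda)^j$. Then for $j\leq k+1$,
\[
 \ex[Z_j^2]=O(1),\qquad\ex\|M_j\|^2=O(1),\qquad\ex[M_j]=b(u)+O(kf_k).
\]
Moreover, for $j\leq k$,
\begin{align}\label{eqdriftM}
 \ex[M_{j+1}\mid X_0,\ldots,X_j]=M_j+O\big(f_k(\|M_j\|+Z_j)\big).
\end{align}
\end{lemma}
\begin{proof}
Let $X=X_j$ and $X'=X_{j+1}$, and suppose that no failure has occurred. Then $|X|\leq f_kn$. The vertices of $U$ join $X'$ independently, and one of colour $i$ does so with probability
\begin{align}\label{eqjoin}
 1-\exp(-\alpha|X|-\alpha'b(X)_i),\qquad\mbox{where}\quad\alpha=\frac dn+O(n^{-2}),\quad\alpha'=\frac{dq\lambda}n+O(n^{-2}).
\end{align}
Here $\alpha,\alpha'$ do not depend on $i$. This probability is $O(|X|/n)$ and equals $1-e^{-\alpha|X|}+(1+O(f_k))dq\lambda b(X)_i/n$. Since $U$ contains $|U|/q+b(U)_i$ vertices of colour $i$, \eqref{eqinner} and~\eqref{eqgood} give
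\[
 \ex|X'|\leq(1+O(f_k))d|X|,\qquad
 \ex[b(X')]=d\lambda b(X)+O\big(f_k\|b(X)\|+f_k|\lambda|^k|X|\big).
\]
Both $|X'|$ and $b(X')$ have variance $O(|X|)$. Fictitious layers satisfy the same estimates. This proves~\eqref{eqdriftM}.

As $kf_k\leq1$, we get $\ex[Z_j]=O(1)$. Further, $\ex[Z_{j+1}^2]\leq(1+O(f_k))\ex[Z_j^2]+O(d^{-j})$, whence $\ex[Z_j^2]=O(1)$. The martingale part of $M_{j+1}-M_j$ has second moment $O((d\lambda^2)^{-j})$, which is summable. The two claims about $M_j$ therefore follow from~\eqref{eqdriftM} and Gronwall's inequality.
\end{proof}

\begin{lemma}\label{lem_pool}
For suitable $C_2$, w.h.p.\ no failure occurs and $|B_k|=O(N_kd^k)$ for all $k_1\leq k\leq k_0$.
\end{lemma}
\begin{proof}
Since $N_{k_0}=\Theta(\log\log n)$, each of the first $\sqrt n$ attempts in Step~1 finds enough neighbours with probability $n^{-o(1)}$. So w.h.p.\ the search removes $O(\sqrt n)$ vertices. This number and $\|b(V_n)\|$ are negligible compared with $N_{k_0}(d|\lambda|)^{k_0}=n^{1/2+\Omega(1)}$.

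Apply Lemma~\ref{lem_probe} and Chebyshev's inequality for martingales. With probability $1-O(1/N_k)$, the layers $X$ of all probes of stage $k$ satisfy
\[
 \sum_X|X|\leq C_1N_kd^k,\qquad\sum_X\|b(X)\|\leq C_1N_k(d|\lambda|)^k,
\]
where $C_1$ depends on $q,d,\lambda$ only. The error probabilities sum to $O(1/N_{k_0})=o(1)$. Both bounds grow geometrically as $k$ decreases, because $d|\lambda|^3>d\lambda^4>1$. Summing over the stages up to the current one, we obtain~\eqref{eqgood} for a constant $C_2$ that does not depend on $L$ or $k_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_alg}]
We show that in the modified process w.h.p.
\begin{align}\label{eqbias}
 \|b(B_k)\|\geq\frac{|\lambda|}{16q}N_k(d|\lambda|)^{k+1}\qquad(k_1\leq k\leq k_0).
\end{align}
Since $N_{k_1}=\Omega(n)$, the proposition then follows from Lemma~\ref{lem_pool}.

Let $v$ be the vertex found in Step~1. In each of the first $\sqrt n$ attempts the numbers of neighbours of each colour are within total variation distance $n^{-\Omega(1)}$ of independent Poisson variables. The error remains $o(1)$ after conditioning on an event of probability $n^{-o(1)}$. Thus, up to total variation $o(1)$, the colours of the chosen roots are independent samples from $K_\lambda(\SIGMA^*(v),\,\cdot\,)$. Their average bias is $\lambda b(v)+o(1)$ w.h.p., and $\|b(v)\|\geq1/\sqrt2$. As $k_0f_{k_0}=o(1)$, Lemma~\ref{lem_probe} and Chebyshev's inequality give~\eqref{eqbias} for $k=k_0$.

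Now let $k<k_0$. Suppose that $B=B_{k+1}$ satisfies~\eqref{eqbias} and $|B|=O(N_{k+1}d^{k+1})$. Let $x$ be the unit vector in the direction of $\lambda^{k+1}b(B)$. Consider a probe of stage $k$, given the past. The edges between $X_k$ and $B$ are unexposed until $X_k$ is visited. By~\eqref{eqinner}, given $X_k$ the statistic $e(X_k,B)-d|X_k||B|/n$ has mean
\[
 \frac qn(d|\lambda|)^{k+1}\|b(B)\|\,\langle x,M_k\rangle
\]
and variance $O(|X_k||B|/n)$. Hence the probe is accepted iff $\langle x,M_k\rangle+\Xi>0$, where the noise $\Xi$ satisfies
\[
 \ex[\Xi^2]=O\Big(\frac{n|B|}{(d\lambda^2)^k\|b(B)\|^2}\Big)=O\Big(\frac n{N_{k+1}(d\lambda^2)^{2k}}\Big)=O(1/L).
\]
Given $X_0,\ldots,X_k$, acceptance is independent of $X_{k+1}$, because $B$ and $U$ are disjoint. We combine~\eqref{eqdriftM}, the inequality $y\one\{y+\Xi>0\}\geq y_+-|\Xi|$, and Jensen's inequality given the root $u$. This yields
\[
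 \ex\big[\langle x,M_{k+1}\rangle\one\{\mbox{accept}\}\big]\geq\ex\big[\langle x,b(u)\rangle_+\big]-O(kf_k+L^{-1/2}).
\]
The entries of $x$ sum to zero. Therefore $\langle x,b(u)\rangle$ is the entry of $x$ at the colour of $u$, and the positive entries of $x$ sum to at least $1/2$. The root has each colour with probability at least $1/(2q)$. So the right hand side is at least $1/(8q)$ once $L$ and then $k_1$ are large enough.

Finally, we sum over the $N_k$ probes. By Lemma~\ref{lem_probe} and Chebyshev's inequality, with probability $1-O(1/N_k)$ we have $\langle x,b(B_k)\rangle/(d\lambda)^{k+1}\geq N_k/(16q)$. This implies~\eqref{eqbias}, and the error probabilities again sum to $o(1)$.
\end{proof}

\section{Proofs of the main results}\label{sec_main}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
For (i), take $C$ from Proposition~\ref{prop_drift}. Let $\psi_0=\eps$ and
\[
 \psi_{j+1}=\psi_j^{1-C\eps}\geq\big(1+C\eps\log(1/\psi_j)\big)\psi_j.
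\]
For large $J=1/\eps$ we have $\psi_J\leq\eps^{\exp(-2C)}$. Choose $J$ so large that $\psi_J\leq\min\{\psi_*,(\delta/4)^4\}$. The initial potential is zero. Applying Proposition~\ref{prop_drift} to each epoch, we see that the forgetful process ends with $\Psi\leq\psi_Jn$ with probability $1-\exp(-\Omega(n))$.

The output $\sigma$, recoloured or not, is a function of the final state. Given such a state, the hidden colours are independent with distributions $p_v$. For each permutation $\kappa$, the expected number of vertices $v$ with hidden colour $\kappa(\sigma(v))$ is at most
\[
 n/q+\sum_v\|\bar p_v\|\leq n/q+\delta n/4.
\]
By Hoeffding's inequality, the agreement of $\sigma$ with the hidden colouring exceeds $\delta$ with $Q_J$-probability $\exp(-\Omega(n))$. Corollary~\ref{cor_forget} transfers this bound to the real process.

For (ii), let $B=B_{k_1}$. The entries of $b(B)$ sum to zero, so by Proposition~\ref{prop_alg} w.h.p.\ some colour $i$ has $b(B)_i=\Omega(n)$. Choose $\kappa$ with $\kappa(1)=i$. The vertices outside $B$ have independent uniform colours. Hence w.h.p.\ $\kappa\circ\sigma$ coincides with $\SIGMA^*$ on $n/q+b(B)_i+o(n)$ vertices.
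\end{proof}

To see that $O(n\log n)$ bits suffice for all $d>\dsbm$, choose $\zeta>0$ with $(1-\zeta)d>\dsbm$. Visit the first $\lceil(1-\zeta)n\rceil$ vertices, colour them at random and store their edges, of which there are $O(n)$ w.h.p. On the subgraph that they induce, the algorithm of~\cite{AS18} finds a set $X$ with $\|b(X)\|=\Omega(n)$. By~\eqref{eqjoin}, w.h.p.\ the set $B$ of unvisited neighbours of $X$ also has bias $\Omega(n)$. We finish as in the proof of (ii).

\begin{proof}[Proof of Corollary~\ref{cor_main}]
Here $\dsbm^2=16$. By Theorem~\ref{thm_main}(i) it suffices to find $\delta>0$ such that w.h.p.\ every $\sigma$ with $\agree(\sigma)\leq\delta$ has more than $\delta n$ monochromatic edges. Condition on $\SIGMA^*$, with classes of size $n/3+o(n)$, and on the number $m\sim dn/2$ of edges. Then $\G^*$ consists of $m$ pairs drawn uniformly without replacement from those that are bichromatic under $\SIGMA^*$.

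Let $\agree(\sigma)\leq\delta$ and $R_{ij}=|\SIGMA^{*\,-1}(i)\cap\sigma^{-1}(j)|/n$. The six sums $\sum_jR_{\kappa(j)j}$ have average $1/3$, so each equals $1/3+O(\delta)$. Comparing permutations that differ by a transposition, we find $R_{ij}-R_{i'j}=R_{ij'}-R_{i'j'}+O(\delta)$. Summing over $j'$ gives $R_{ij}=R_{i'j}+O(\delta)$. Therefore, the fraction of available pairs that are monochromatic under $\sigma$ is
\[
 \sum_j\big(|\sigma^{-1}(j)|/n\big)^2+O(\delta)\geq1/3-O(\delta).
\]
The probability that some such $\sigma$ has at most $\delta n$ monochromatic edges is thus at most
\[
 3^n\binom m{\lfloor\delta n\rfloor}\big(2/3+O(\delta)\big)^{m-\delta n}.
\]
Since $3(2/3)^{d/2}<1$, this tends to zero for small $\delta$.
\end{proof}

\end{document}
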